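# Multiple Imputations Particle Filters With a Fixed Number of Imputations: Traps, Efficiency and Tracking Error

Claude

*Autonomous unpublished manuscript*

***Abstract*—The multiple imputations particle filter (MIPF) converges at each fixed time as the numbers of particles and imputations grow. We ask what happens when the number $M$ of imputations is fixed and time grows instead. We study the many-particle recursion for regular sensors whose readings are missing completely at random. For a constant state in a compact set, the time-averaged filter accumulates only at point masses on explicitly described states, called traps, which may be false. Suppose that the truth is the only trap and the model is smooth, with observed and missing Fisher information $I$ and $J$. After $n$ steps the filter reports precision $n(I+J/M)$. Its actual asymptotic precision is $n(I-J/M)$ if this matrix is positive definite, and otherwise the $\sqrt n$ rate is lost. For a finite chain whose jump probabilities are all of order $\varepsilon$, the error probability is $\varepsilon^{1+o(1)}$ if and only if there is no strict false trap. For two states we find the exact error exponent in every case.**

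***Index Terms*—Particle filter, missing data, multiple imputations, Bernstein–von Mises theorem, self-reinforcement.**

## I. Introduction

The MIPF of Zhang, Khwaja, Luo, Housfater and Anpalagan [1] draws $M$ replacements for the missing readings, performs a Bayes update with each, and averages the results. Building on [2], its authors give a convergence theorem at a fixed time as the numbers of particles and imputations tend to infinity. Time-uniform results for ordinary particle filters, such as [3], also let the Monte Carlo size grow. A running filter keeps $M$ fixed, and its own imputations shape the distribution from which the next ones are drawn.

Classical theory suggests that a small $M$ is enough. If $\lambda$ is the ratio of missing to observed information, Rubin's efficiency of $M$ imputations is $(1+\lambda/((1+\lambda)M))^{-1}$, which exceeds $M/(M+1)$ at every missing rate [4]; see also [5]. That theory has no feedback from one round of imputations to the next.

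Feedback is studied in recent work on learning from self-generated data. Amin *et al.* [6] and Turgeman and Tirer [7] show that a running sample mean loses the $\sqrt n$ rate once the synthetic fraction passes one half. These are the closest results we know, and they correspond to a linear model with $M=1$. For $M\ge2$, even a linear Gaussian MIPF is a growing mixture, and its mean obeys no closed recursion.

False limiting beliefs are also known in misspecified learning [8]–[10]. The general theory of [9] describes action frequencies by a differential inclusion, and convergence can fail there. Here we find a Lyapunov function for the distribution-valued recursion.

In this paper we prove three results for the many-particle MIPF, under the assumptions of Section II.

1. For a constant state, we identify the states at which the filter can settle. On a finite state space with no ties in the defining inequalities, the list of possible limits is exact (Theorem 1).
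2. For a constant state in a smooth model without false traps, we obtain the recursive counterpart of Rubin's formula. In the scalar case the efficiency is $1-\lambda/M$ for $M>\lambda$, and zero otherwise (Theorem 2).
3. For a slowly switching finite chain, the optimal error is of order $\varepsilon\log(1/\varepsilon)$ [11]. The MIPF loses a power of $\varepsilon$ exactly when it has a strict false trap (Theorem 3).

Section II states the model and Section III defines traps. Section IV contains the convergence analysis, Section V works out examples, and Section VI concludes.

### Notation

| Symbol | Meaning |
|---|---|
| $M$, $K$ | numbers of imputations and sensors |
| $p_k$ | probability that sensor $k$ reports |
| $Y_t$, $Z_t^m$ | available readings and $m$th imputation |
| $f_x$, $h_x$ | densities of available and missing readings in state $x$ |
| $\pi_t$, $\bar x_t$ | filter output and its mean |
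| $\mathcal F_t$ | history of states, readings and imputations |
| $C$, $c$ | positive constants that may depend on the model and $M$ |

## II. Problem Formulation

The state $X_t$ is a Markov chain with kernel $P$ on a compact set $\mathcal X\subset\mathbb R^d$. We treat two cases.

- *Constant state:* $X_t=\theta$ and $P$ is the identity.
- *Slow switching:* $\mathcal X$ is finite with at least two points, and $P(x,x')=\varepsilon Q(x,x')$ for $x\ne x'$, where all these $Q(x,x')$ are positive.

Given the states, the readings are independent, and sensor $k$ has density $g_k(u|X_t)>0$. The response patterns $R_t\in\{0,1\}^K$ are i.i.d. and independent of states and readings, with $p_k=\mathbb P(R_{t,k}=1)$.

Given the pattern, $f_x$ and $h_x$ are the products of the $g_k(\cdot|x)$ over the reporting and missing sensors, respectively. An empty product is 1. For a probability measure $\nu$, put $f_\nu=\int f_x\,\nu(dx)$ and $h_\nu=\int h_x\,\nu(dx)$. We assume throughout:

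**(A1)** $|\log g_k(u|x)-\log g_k(u|x')|\le B_k(u)|x-x'|$, where $B_k$ has finite exponential moments of all orders under each $g_k(\cdot|x)$.

**(A2)** Any two distinct states give different distributions to some sensor with $0<p_k<1$.

For example, (A1) holds for Lipschitz measurement functions in additive Gaussian noise.

Let $B=B_t$ be one plus the sum of the $B_k$ over all real and imputed readings of step $t$. All likelihood ratios in that step, including those of mixtures, lie between $e^{-CB}$ and $e^{CB}$. Hence $\mathbb E[e^{rB_t}|\mathcal F_{t-1}]\le C_r$ for every $r$. This justifies our uses of dominated convergence.

We also use a consequence of Burkholder's inequality [12]. If martingale differences $\zeta_t$ have bounded moments of every order, then for all $\delta,r>0$,

$$\mathbb P\Big(\Big|\sum_{t\le n}\zeta_t\Big|>n^{1/2+\delta}\Big)=O(n^{-r}).\tag{1}$$

In particular, $\sum_{t\le n}B_t^3=O(n)$ almost surely. Constants in almost sure bounds may be random.

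## III. Multiple Imputations Filter and Its Traps

### A. The Recursion

Start from $\pi_0=\mu$, a probability measure with support $\mathcal X$. At time $t$, predict and use the available readings:

$$\pi_t^-=\pi_{t-1}P,\qquad \tilde\pi_t(dx)=\frac{f_x(Y_t)}{f_{\pi_t^-}(Y_t)}\,\pi_t^-(dx).$$

Draw $Z_t^1,\dots,Z_t^M$ independently from $\phi_t=h_{\tilde\pi_t}$, and average the $M$ posteriors:

$$\pi_t(dx)=\tilde\pi_t(dx)\,\frac1M\sum_{m=1}^M\frac{h_x(Z_t^m)}{\phi_t(Z_t^m)}.\tag{2}$$

This is the algorithm of [1, Sec. IV] with particle sums replaced by integrals. The pooled output is fed to the next step, as in [1, Sec. V-C]. The last factor in (2) has conditional mean one, and omitting it gives the exact filter.

### B. Traps

Suppose the truth is $\theta$ and the filter is nearly certain of $a$. One update multiplies the odds of $x$ against $a$ by approximately

$$\Lambda_\theta(a,x)=\frac{f_x(Y)}{f_a(Y)}\,W,\qquad W=\frac1M\sum_{m=1}^M\frac{h_x(Z^m)}{h_a(Z^m)},$$

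where $Y\sim f_\theta$ and $Z^m\sim h_a$ are independent given the pattern. Define

$$H_\theta(x)=\sum_kp_k\,\mathrm{KL}\big(g_k(\cdot|\theta)\,\|\,g_k(\cdot|x)\big),\qquad D(a,x)=-\mathbb E\log W.$$

The quantity $D$ is the Jensen gap of an importance-weighted bound [13]. We have

$$\mathbb E\log\Lambda_\theta(a,x)=H_\theta(a)-H_\theta(x)-D(a,x).\tag{3}$$

*Definition:* A state $a$ is a **trap** for $\theta$ if (3) is nonpositive for all $x$. It is **strict** if (3) is negative for all $x\ne a$, and **false** if $a\neq\theta$.

*Lemma 1:* For $x\ne a$, we have $0<D(a,x)\le C|x-a|^2/M$, with $C$ independent of $M$. The truth is a strict trap. It is the only trap in each of these cases:

- (i) $H_\theta(x)\ge c|x-\theta|^2$ for all $x$, as holds for finite $\mathcal X$, and $M$ is large enough;
- (ii) $\mathcal X$ and $H_\theta$ are convex, and $M$ is arbitrary.

*Proof:* By (A2), $H_\theta(x)>0$ for $x\ne\theta$, and $W$ is nonconstant with mean one. So $D>0$ and $\theta$ is a strict trap. The inequality $-\log w\le1-w+(w-1)^2/w$ gives

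$$D\le\big(\mathbb E(W-1)^4\big)^{1/2}\big(\mathbb EW^{-2}\big)^{1/2}.$$

Given the pattern, $W-1$ is an average of $M$ centered i.i.d. terms of size at most $e^{CB}|x-a|$, where $B$ here involves only the readings in that term. The first factor is therefore at most $C|x-a|^2/M$. The second is bounded by Jensen's inequality.

For (i), take $x=\theta$ in (3). For (ii), take $x=a+u(\theta-a)$. Then (3) is at least $uH_\theta(a)-Cu^2$, which is positive for small $u>0$ if $a\ne\theta$. ∎

For $x\ne a$, the function $s\mapsto\mathbb E\Lambda_\theta(a,x)^s$ is strictly convex by (A2), and it equals one at zero. On a finite state space, set

$$\alpha_\theta(a,x)=\max\{s\in[0,1]:\mathbb E\Lambda_\theta(a,x)^s\le1\},\qquad \alpha_\theta(a)=\min_{x\ne a}\alpha_\theta(a,x).$$

Then $\alpha_\theta(a)>0$ exactly when $a$ is a strict trap. Since $\mathbb E\Lambda_\theta(\theta,x)=1$, we have $\alpha_\theta(\theta)=1$. For $a\ne\theta$, we have $\mathbb E\Lambda_\theta(a,\theta)>1$, so $\alpha_\theta(a)<1$.

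## IV. MIPF Convergence Analysis

### A. Entering and Leaving a State

In this subsection $\mathcal X$ is finite. The true state is frozen at $\theta$, while the filter predicts with parameter $\varepsilon\ge0$. Fix $a$, and put

$$\rho_t(x)=\frac{\pi_t(x)}{\pi_t(a)},\qquad \mathcal N_a(\eta)=\{\pi:\pi(x)\le\eta\,\pi(a)\text{ for all }x\ne a\}.$$

Let $\tau$ be the exit time from $\mathcal N_a(\eta)$. Powers of the odds are used below as in [10]. The change of measure in part (iii) is the one behind pseudo-marginal sampling [14].

*Lemma 2:* In (i) and (ii), let $\eta$ and $\varepsilon$ be small enough, depending on $s$, and let $\pi_0\in\mathcal N_a(\eta)$.

(i) If $0<s<\alpha_\theta(a,x)$, there is $q<1$ such that, for all $T$,

$$\mathbb P(\tau\le T,\ \rho_\tau(x)>\eta)\le\eta^{-s}\big(\rho_0(x)^s+CT\varepsilon^s\big),$$
$$\mathbb E[\rho_T(x)^s;\tau>T]\le q^T\rho_0(x)^s+C\varepsilon^s.$$

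(ii) If $\varepsilon>0$ and $\alpha_\theta(a)<s<1$, then $\mathbb E\tau\le C\varepsilon^{-s}$.

(iii) Given $\eta_0,\eta_1>0$, there are $T,c>0$ such that, for all small $\varepsilon$, the bound $\pi_0(a)\ge\eta_0$ implies $\mathbb P(\pi_T\in\mathcal N_a(\eta_1))\ge c$.

*Proof:* Before $\tau$, prediction changes $\rho=\rho_t(x)$ into a number $\rho'$ with

$$(1-C\varepsilon)\max(\rho,c\varepsilon)\le\rho'\le(1+C\varepsilon)\rho+C\varepsilon.$$

The update then multiplies $\rho'$ by

$$\tilde\Lambda=\frac{f_x(Y)}{f_a(Y)}\cdot\frac{\sum_mh_x(Z^m)/\phi(Z^m)}{\sum_mh_a(Z^m)/\phi(Z^m)}.\tag{4}$$

As $\eta,\varepsilon\to0$, the conditional means of $\tilde\Lambda^s$ and $(\tilde\Lambda\wedge L)^s$ converge uniformly to those for $\Lambda_\theta(a,x)$, for each fixed $L$.

(i) It follows that $\mathbb E[\rho_{t+1}^s|\mathcal F_t]\le q\rho_t^s+C\varepsilon^s$ on $\{\tau>t\}$, with $q<1$. Optional stopping gives the first bound and iteration gives the second.

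(ii) Choose $x$ attaining $\alpha_\theta(a)$, and $L\ge1$ with $\mathbb E(\Lambda_\theta(a,x)\wedge L)^s>1$. Put $\Psi_t=(\rho_t\wedge L)^s$. On $\{\tau>t\}$ we have $\rho'\le1$, so for some $q'>1$,

$$\mathbb E[\Psi_{t+1}|\mathcal F_t]\ge q'\max(\rho_t,c\varepsilon)^s\ge\Psi_t+c'\varepsilon^s.$$

Since $\Psi_t\le L^s$, optional stopping bounds $\mathbb E\tau$.

(iii) Define a law $\mathbb P'$ under which $Y\sim f_a$ and the imputations have joint density

$$\prod_m\phi(z^m)\cdot\frac1M\sum_m\frac{h_a(z^m)}{\phi(z^m)}.$$

Under $\mathbb P'$, the second factor of (4) has conditional mean one. Thus the conditional mean of $\tilde\Lambda^{1/2}$ is at most $q:=\max_{x\ne a}\mathbb E'(f_x/f_a)^{1/2}<1$, whatever the current filter is.

For any filter, $\rho'(x)\le(1+C\varepsilon)\rho(x)+C\varepsilon(1+\sum_{b\ne a}\rho(b))$. Therefore $\Sigma_t=\sum_{x\ne a}\rho_t(x)^{1/2}$ satisfies

$$\mathbb E'\Sigma_{t+1}\le q(1+C\sqrt\varepsilon)\,\mathbb E'\Sigma_t+C\sqrt\varepsilon.$$

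For a large fixed $T$ and small $\varepsilon$, the desired event has $\mathbb P'$-probability at least $1/2$. Over $T$ steps, $\mathbb E(d\mathbb P'/d\mathbb P)^2\le C^T$. By Cauchy–Schwarz, its $\mathbb P$-probability is at least $1/(4C^T)$. ∎

### B. Almost Sure Limits

We return to a compact $\mathcal X$, with constant state $\theta$, and write $H=H_\theta$. By (2),

$$\ell_n(x):=\log\frac{d\pi_n}{d\mu}(x)=\sum_{t\le n}\xi_t(x),\qquad 
\xi_t(x)=\log\frac{f_x(Y_t)}{f_{\pi_{t-1}}(Y_t)}+\log\frac1M\sum_m\frac{h_x(Z_t^m)}{\phi_t(Z_t^m)}.$$

Extend $H$ to measures by $H(\nu)=\mathbb E\log(f_\theta/f_\nu)(Y)\ge0$. Let $-D(\nu,x)$ be the mean of the second term of $\xi_t(x)$ given $\pi_{t-1}=\nu$. Then $D(\nu,x)\ge0$ by Jensen's inequality, and $D(\delta_a,x)=D(a,x)$. Both functions are continuous, with the weak topology on measures. Put

$$G(\nu)=\int H(x)\,\nu(dx)-H(\nu).$$

Strict concavity of the logarithm and (A2) show that $G\ge0$, with equality only at point masses.

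Following the frequency viewpoint of [9], let $\sigma_n$ be the empirical distribution of the measures $\pi_0,\dots,\pi_{n-1}$. Set $A_n=\int H(\nu)\,\sigma_n(d\nu)$.

*Lemma 3:* Almost surely, uniformly in $x$,

$$\frac{\ell_n(x)}n=A_n-H(x)-\int D(\nu,x)\,\sigma_n(d\nu)+O(n^{-1/4}),\tag{5}$$

and $\max_x\ell_n(x)/n\to0$.

*Proof:* The conditional mean of $\xi_t(x)$ is $H(\pi_{t-1})-H(x)-D(\pi_{t-1},x)$. Also $|\xi_t|\le CB_t$, and $\xi_t$ is $B_t$-Lipschitz. Apply (1) on a net of mesh $1/n$ with $O(n^d)$ points. Borel–Cantelli and the Lipschitz bound give (5).

Since $\int e^{\ell_n}d\mu=1$, we have $\max\ell_n\ge0$. Balls of radius $r$ centered in $\mathcal X$ have $\mu$-mass bounded below, and $\ell_n$ is $O(n)$-Lipschitz. Hence $\max\ell_n\le Crn+C_r$ for every $r>0$. ∎

**Theorem 1:** Let the state be constant, and let (A1)–(A2) hold.

(a) Almost surely, every weak limit point of $n^{-1}\sum_{t<n}\pi_t$ is a point mass at a trap.

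(b) If there are finitely many traps and all are strict, then almost surely $\pi_n$ converges weakly to a point mass at one of them.

(c) If $\mathcal X$ is finite, each strict trap is the limit with positive probability.

*Proof:* We show that $A_n$, the average prediction loss, is a Lyapunov function up to summable errors. Put

$$\Delta_n=\min_x\int D(\nu,x)\,\sigma_n(d\nu).$$

Integrate (5) against $\pi_n$ and use $\int\ell_n\,d\pi_n=\mathrm{KL}(\pi_n\|\mu)\ge0$. This yields

$$(n+1)(A_{n+1}-A_n)=H(\pi_n)-A_n\le-G(\pi_n)-\Delta_n+O(n^{-1/4}).$$

Since $A_n\ge0$,

$$\sum_n\frac{G(\pi_n)+\Delta_n}{n+1}<\infty.$$

Kronecker's lemma gives $\int G\,d\sigma_n\to0$. Since $|\Delta_{n+1}-\Delta_n|\le C/n$, convergence of the series also forces $\Delta_n\to0$.

Let $\sigma$ be a limit point of $\sigma_n$. It is carried by point masses, and $\int D(\nu,a)\,\sigma(d\nu)=0$ for some $a$. By Lemma 1, $\sigma$ is concentrated on $\delta_a$. Along the corresponding subsequence, (5) gives

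$$\ell_n(x)/n\to H(a)-H(x)-D(a,x)\quad\text{uniformly}.\tag{6}$$

By Lemma 3 the maximum of this limit is zero, so $a$ is a trap. This proves (a).

If $a$ is strict, the limit in (6) has its unique maximum at $a$. Then $\pi_n\Rightarrow\delta_a$ along the subsequence, with exponentially small mass outside each neighborhood of $a$. The increments of $\sigma_n$ tend to zero in a compact metric space, so its limit set is connected. Under the hypothesis of (b), it is therefore a single point. This proves (b).

For (c), use Lemma 2 with $\varepsilon=0$. By part (iii), the filter enters $\mathcal N_a(\eta_1)$ with positive probability. Take $\eta_1$ much smaller than $\eta$. By part (i), it then stays in $\mathcal N_a(\eta)$ forever with probability at least $1/2$. On that event $\sum_t\rho_t(x)^s<\infty$ almost surely, for every $x\ne a$. ∎

### C. Rate of Convergence

Let $I_k$ be the Fisher information of sensor $k$ at $\theta$, and put

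$$I=\sum_kp_kI_k,\qquad J=\sum_k(1-p_k)I_k,\qquad S=I+J/M.$$

**(A3)** The matrix $I$ is positive definite. On a ball about $\theta$ contained in $\mathcal X$, the prior has a positive $C^1$ density, and each $\log g_k(u|\cdot)$ is $C^3$, with derivatives of orders one to three bounded by $B_k(u)$.

Under (A3), the quadratic lower bound in Lemma 1(i) holds by Taylor expansion and compactness. In the proofs of this subsection we take $\theta=0$.

*Lemma 4:* Assume (A3). Given $\pi_{t-1}=\nu$, with mean $\bar\nu$ and $v=\int|x|^2d\nu$,

$$\mathbb E\nabla\xi_t(0)=\frac JM\bar\nu+O(v),\qquad \mathrm{Cov}\,\nabla\xi_t(0)=S+O(\sqrt v),\qquad \mathbb E\nabla^2\xi_t(0)=-S+O(\sqrt v).$$

*Proof:* Let $\psi_Y$ and $\psi_m$ be the scores at 0 of $Y_t$ and $Z_t^m$. Put $w_m=(\phi_t/h_0)(Z_t^m)$ and $\omega_m=w_m^{-1}/\sum_lw_l^{-1}$. Differentiation gives

$$\nabla\xi_t(0)=\psi_Y+\sum_m\omega_m\psi_m,$$
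$$\nabla^2\xi_t(0)=\nabla^2\log f_0(Y_t)+\sum_m\omega_m\big(\nabla^2\log h_0(Z_t^m)+\psi_m\psi_m^T\big)-\Big(\sum_m\omega_m\psi_m\Big)^{\otimes2}.$$

Since $|f_x/f_\nu-1|\le e^{CB}(|x|+\sqrt v)$, the measure $\tilde\pi_t$ has mean $\bar\nu+O(e^{CB}v)$ and second moment $O(e^{CB}v)$. Set $u_m=\psi_m\cdot\bar\nu$, and let bars denote averages over $m$. Up to errors $O(e^{CB}v)$,

$$w_m=1+u_m,\qquad \prod_mw_m=1+\sum_mu_m,\qquad \omega_m=\frac{1-u_m+\bar u}M.$$

Let $\mathbb E_0$ denote expectation when the imputations are drawn from $h_0$, so that $\mathbb E[\,\cdot\,]=\mathbb E_0[\,\cdot\prod_mw_m]$. We have $\mathbb E\psi_Y=0$, and

$$\mathbb E\sum_m\omega_m\psi_m=\mathbb E_0\Big[\bar\psi\Big(1+\sum_mu_m+\bar u\Big)-\frac1M\sum_m\psi_mu_m\Big]+O(v)=\Big(J+\frac JM-J\Big)\bar\nu+O(v).$$

For the other two formulas, replace every $w_m$ by 1, at a cost of $O(\sqrt v)$. Then use the information identity and $\mathbb E_0\bar\psi\bar\psi^T=J/M$. ∎

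Define $V_n=\nabla\ell_n(0)$, $S_n=-\nabla^2\ell_n(0)/n$ and $v_n=\int|x|^2d\pi_n$.

*Lemma 5:* Assume (A3), and that 0 is the only trap. Almost surely $V_n/n\to0$, $S_n\to S$, and

$$S_n-S=O\Big(n^{-1/4}+\frac1n\sum_{t<n}\sqrt{v_t}\Big),\qquad v_n=O\Big(\frac{|V_n|^2}{n^2}+\frac1n\Big),\qquad S_n\bar x_n=\frac{V_n}n+O\Big(v_n+\frac1n\Big).$$

*Proof:* Theorem 1 gives $v_n\to0$. The two limits and the first bound follow from Lemma 4 and (1).

The third derivatives of $\ell_n$ near 0 are $O(n)$. Hence $-\nabla^2\ell_n\succeq cn\,\mathrm{Id}$ on a small ball, for all large $n$. Let $0\le\chi\le1$ be a smooth cutoff supported in that ball and equal to one near 0. By (6), $\pi_n(\chi\ne1)$ is exponentially small. Integration by parts gives

$$\int\chi\,x\cdot\nabla\ell_n\,d\pi_n=O(1),\qquad\int\chi\,\nabla\ell_n\,d\pi_n=O(1).$$

In the first integral use $x\cdot\nabla\ell_n(x)\le x\cdot V_n-cn|x|^2$. This yields $cnv_n\le|V_n|\sqrt{v_n}+O(1)$, and hence the second bound. In the second integral use $\nabla\ell_n(x)=V_n-nS_nx+O(n|x|^2)$ to get the third. ∎

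**Theorem 2:** Let the state be constant, let (A1)–(A3) hold, and let $\theta$ be the only trap. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $I^{-1}J$. Then almost surely

$$\big\|\pi_n-N\big(\bar x_n,\;n^{-1}(I+J/M)^{-1}\big)\big\|_{TV}\to0.\tag{7}$$

(a) If $M>\lambda_1$, then $\sqrt n(\bar x_n-\theta)\Rightarrow N\big(0,(I-J/M)^{-1}\big)$.

(b) If $M=\lambda_1$, then $\sqrt{n/\log n}\,(\bar x_n-\theta)$ converges in law to a centered Gaussian with nonzero covariance.

(c) If $M<\lambda_1$, then almost surely there is an eigenvalue $\lambda>M$ for which $n^{M/(M+\lambda)}(\bar x_n-\theta)$ has a finite nonzero limit.

In (c), we do not determine which eigenvalue occurs if several distinct ones exceed $M$.

*Proof:* By (6), the maximizer $\hat x_n$ of $\ell_n$ tends to 0. At distance $O(n^{-1/2})$ from it, $-\nabla^2\ell_n/n\to S$ uniformly. Strong concavity on the ball of Lemma 5 provides a Gaussian dominating function, and the mass outside is exponentially small. So the law of $\sqrt n(x-\hat x_n)$ under $\pi_n$ converges to $N(0,S^{-1})$ in total variation, and its mean tends to zero. This proves (7).

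Choose coordinates with $I=\mathrm{Id}$ and $J=\mathrm{diag}(\lambda_i)$. Put $\gamma_i=\lambda_i/(M+\lambda_i)<1$ and $e_n=|S_n-S|+|V_n|/n\to0$. Lemmas 4 and 5 give

$$V_{n+1}=V_n+\frac1n\mathrm{diag}(\gamma_i)V_n+\zeta_{n+1}+r_n,\qquad \bar x_n=\frac{S^{-1}V_n}n+r_n',\tag{8}$$

where $|r_n|+|r_n'|=O(e_n|V_n|/n+1/n)$. The martingale differences $\zeta_n$ have bounded conditional moments of every order, and their conditional covariances tend to $S$. Thus the score is a perturbed elephant random walk, and we adapt the martingale method of [15].

For each $\delta>0$, summing (8) and using (1) gives

$$|V_n|\le Cn^{1/2+\delta}+(\gamma_1+\delta)\sum_{t<n}|V_t|/t.$$

By induction, $V_n=O(n^{\max(\gamma_1,1/2)+2\delta})$. Lemma 5 now gives $e_n=O(n^{-\kappa})$ for some $\kappa\in(0,1/4]$. Define the random exponent

$$\beta=\max\Big\{\frac12,\ \limsup_n\frac{\log|V_n|}{\log n}\Big\}\le\max\Big\{\frac12,\gamma_1\Big\}.$$

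Then $|r_n|+|r_n'|=O(n^{\beta-1-\kappa/2})$.

Let $c_{n,i}=\prod_{t<n}(1+\gamma_i/t)$, which is asymptotic to a positive multiple of $n^{\gamma_i}$. Solving (8),

$$V_{n,i}=c_{n,i}\Big[V_{1,i}+\sum_{t=1}^{n-1}\frac{\zeta_{t+1,i}+r_{t,i}}{c_{t+1,i}}\Big].\tag{9}$$

(a) Here $\beta=1/2>\gamma_i$, so the remainders contribute $o(\sqrt n)$ to (9). The martingale central limit theorem [12] applies, with Lyapunov's condition supplied by the fourth moments. It shows that $V_n/\sqrt n$ has a centered Gaussian limit with diagonal covariance $S_{ii}/(1-2\gamma_i)$. The limiting variances of $\sqrt n\,\bar x_n$ are therefore

$$\frac1{S_{ii}(1-2\gamma_i)}=\frac1{1-\lambda_i/M}.$$

(b) Again $\beta=1/2$. For $\gamma_i=1/2$, the remainders contribute $O(\sqrt n)$, while the martingale term has variance asymptotic to $2n\log n$. The other coordinates are $O_{\mathbb P}(\sqrt n)$. The same central limit theorem gives limiting variance $1/2$ in each coordinate with $\lambda_i=M$, and zero elsewhere.

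(c) By (1) and summation by parts, the martingale term of (9) is $O(n^{1/2+\delta})$ when $\gamma_i\le1/2$. When $\gamma_i>1/2$, its series converges, and $c_{n,i}$ times the tail is $O(n^{1/2+\delta})$.

Suppose first that $\beta>1/2$. Then for some $\beta'<\beta$,

$$V_{n,i}=O(n^{\beta'})\ \text{ if }\gamma_i<\beta,\qquad V_{n,i}=c_{n,i}L_i+O(n^{\beta'})\ \text{ if }\gamma_i\ge\beta,$$

where $L_i$ is the limit of the bracket in (9). The definition of $\beta$ forces $L_i=0$ when $\gamma_i>\beta$, and $L_i\ne0$ for some $i$ with $\gamma_i=\beta$. So $n^{1-\beta}\bar x_n$ has a nonzero limit, as claimed.

It remains to exclude the event $E=\{\beta=1/2\}$, for which we use a nonconvergence argument in the spirit of [16]. On $E$ we have $L_1=0$, and hence

$$U_n:=\frac{V_{n,1}}{\sqrt n}+T_n\to0,\qquad T_n=\frac{c_{n,1}}{\sqrt n}\sum_{t>n}\frac{\zeta_{t,1}}{c_{t,1}}.$$

Given $\mathcal F_n$, the variable $T_n$ has mean zero and, by Burkholder's inequality, a bounded fourth moment. Its conditional variance tends almost surely to $S_{11}/(2\gamma_1-1)>0$. This follows from dominated convergence for conditional expectations (Hunt's lemma).

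Consequently $\mathbb E[U_n^4|\mathcal F_n]\le C\,\mathbb E[U_n^2|\mathcal F_n]^2$ for all large $n$. The Paley–Zygmund inequality gives $\mathbb P(|U_n|>c\,|\mathcal F_n)\ge c$ for all large $n$, with a deterministic $c>0$. On $E$, Hunt's lemma makes this conditional probability tend to zero. Thus $\mathbb P(E)=0$. ∎

### D. Slowly Switching States

Let $\hat X_t$ maximize $\pi_t$, and define

$$P_e(\varepsilon)=\limsup_n\frac1n\sum_{t\le n}\mathbb P(\hat X_t\ne X_t),\qquad \alpha=\max_{a\ne\theta}\alpha_\theta(a)\in[0,1).$$

The maximum is over all ordered pairs of distinct states. We say that *exits go downhill* if, for every such pair, each $x$ attaining $\alpha_\theta(a)$ satisfies $H_\theta(x)<H_\theta(a)$.

This condition holds for two states, since then $x=\theta$. It also holds when $\alpha=0$, since (3) then gives $H_\theta(a)-H_\theta(x)\ge D(a,x)>0$.

**Theorem 3:** In the slow switching model, under (A1)–(A2), as $\varepsilon\to0$,

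$$P_e(\varepsilon)\ge\varepsilon^{1-\alpha+o(1)},$$

with equality if exits go downhill. In particular:

(a) $P_e(\varepsilon)=\varepsilon^{1+o(1)}$ if and only if no state has a strict false trap.

(b) For two states, $P_e(\varepsilon)=\varepsilon^{1-\alpha+o(1)}$.

*Proof:* Conditionally on the path of $X$, Lemma 2 applies on each interval on which the state is constant. Below, $\delta>0$ is small, $\eta<1$ is small enough for the finitely many exponents used, and $\eta_1$ is much smaller than $\eta$.

*Lower bound.* Even an observer who is told $X_{t-1}$ errs with probability at least $c\varepsilon$, because the densities $f_x$ are positive. This settles the case $\alpha=0$.

Otherwise, choose $(\theta,a)$ attaining $\alpha$. The stationary probability $\varpi$ of $a$ does not depend on $\varepsilon$. We may assume $P_e<\varpi/2$. Then the event $\{X_t=\hat X_t=a\}$ has long-run average probability at least $\varpi/2$, and on it $\pi_t(a)\ge1/|\mathcal X|$.

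Apply Lemma 2(iii), and then both bounds of Lemma 2(i), with true state $a$ and $s=1/2$. After a fixed number of steps of order $\log(1/\varepsilon)$, with probability at least $c$, the state is still $a$ and the filter lies in $\mathcal N_a(C\varepsilon)$.

With probability at least $c\varepsilon$, the state next jumps to $\theta$ and stays there for $\lfloor\varepsilon^{-\alpha+\delta}\rfloor$ steps. By Lemma 2(i) with $s=\alpha-\delta/2$, the filter remains in $\mathcal N_a(\eta)$ throughout, with probability tending to one. All these steps are errors, and different jumps give disjoint intervals. Hence $P_e\ge c\varepsilon^{1-\alpha+\delta}$.

*Upper bound.* Assume that exits go downhill, and freeze the state at $\theta$. Start in $\mathcal N_a(\eta_1)$ with $a\ne\theta$. By Lemma 2(ii), $\tau\le C\varepsilon^{-\alpha_\theta(a)-\delta}$ with probability at least $3/4$.

For small $\delta$, every $x$ that does not attain $\alpha_\theta(a)$ has $\alpha_\theta(a,x)>\alpha_\theta(a)+2\delta$. By Lemma 2(i) with $s=\alpha_\theta(a)+2\delta$, the probability of an exit within that time at which some such $x$ has odds above $\eta$ is at most $1/4$.

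So with probability at least $1/2$, the state $b\ne a$ with the largest odds at exit attains $\alpha_\theta(a)$. It satisfies $H_\theta(b)<H_\theta(a)$ and $\pi_\tau(b)\ge\eta/|\mathcal X|$. Lemma 2(iii) then takes the filter to $\mathcal N_b(\eta_1)$ with probability at least $c$.

From an arbitrary initial filter, first apply Lemma 2(iii) to its most likely state. At most $|\mathcal X|$ downhill rounds then reach $\mathcal N_\theta(\eta_1)$, with probability bounded below. By repetition, the expected hitting time of this set is at most $C\varepsilon^{-\alpha-\delta}$, uniformly in the initial filter.

From $\mathcal N_\theta(\eta_1)$, Lemma 2(i) with $s=1-\delta/2$ shows that, with probability at least $1/2$, there is no error for $T=\lfloor\varepsilon^{-1+\delta}\rfloor$ steps. An interval of length at most $T$ thus contains at most two recovery periods on average. Its expected number of errors is at most $C\varepsilon^{-\alpha-\delta}$.

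Finally, cut time at the multiples of $T$ and at the jumps of $X$. The expected number of pieces per unit time is at most $1/T+C\varepsilon$. Therefore $P_e\le C\varepsilon^{1-\alpha-2\delta}$.

Let $\delta\to0$. Statements (a) and (b) follow from the remarks before the theorem. ∎

## V. Performance Analysis

Consider one sensor $U_t=X_t+N_t$, with standard Gaussian noise, which reports with probability $p\in(0,1)$. Put $\lambda=(1-p)/p$. All numbers below are evaluated from the formulas, not simulated.

### A. A Continuous State

Let $\mathcal X$ be an interval with $\theta$ in its interior, and let the prior be uniform. By Lemma 1(ii), there is no false trap for any $M$.

For $M>\lambda$, Theorem 2 gives efficiency $1-\lambda/M$ relative to the exact filter. The central 95% interval of $\pi_n$ has limiting coverage

$$\mathbb P\Big(|N(0,1)|\le1.96\sqrt{(M-\lambda)/(M+\lambda)}\Big).$$

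For $M\le\lambda$, both efficiency and coverage tend to zero.

| Missing | $M$ | Rubin's efficiency | MIPF efficiency | MIPF coverage |
|---|---|---|---|---|
| 50% | 5 | 0.91 | 0.80 | 89% |
| 50% | 50 | 0.99 | 0.98 | 94.5% |
| 90% | 5 | 0.85 | 0 | 0 |
| 90% | 10 | 0.92 | 0.10 | 35% |
| 90% | 50 | 0.98 | 0.82 | 90% |

In the third row, the error decays like $n^{-5/14}$, while the reported standard deviation decays like $n^{-1/2}$.

### B. Two States

Let $\mathcal X=\{0,\Delta\}$ and $M\ge2$. For $a\neq\theta$, we have $H_\theta(a)=p\Delta^2/2$ and $D(a,\theta)=(1-p)\,d_M(\Delta)$, where

$$d_M(\Delta)=\frac{\Delta^2}2-\mathbb E\log\frac1M\sum_me^{\Delta N_m}.$$

The false state is a strict trap exactly when $2d_M(\Delta)/\Delta^2>1/\lambda$.

Gaussian integration by parts gives $d_M'(\Delta)=\Delta\,\mathbb E\sum_m\omega_m^2$, where $\omega_m\propto e^{\Delta N_m}$ are normalized weights. The sum $\sum_m\omega_m^2$ increases strictly from $1/M$ to 1 as $\Delta$ grows, and hence so does $2d_M/\Delta^2$. There are three regimes:

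- If $\lambda\le1$, there is no false trap.
- If $\lambda\ge M$, the false state is a strict trap for every $\Delta>0$.
- If $1<\lambda<M$, it is a strict trap exactly when $\Delta$ exceeds a finite threshold.

So when more than half of the readings are missing, no fixed $M$ gives consistency at all signal-to-noise ratios. In the third regime, improving the sensor creates the trap.

The exponent in Theorem 3 is determined by

$$\mathbb E\Lambda^s=p\,e^{s(1+s)\Delta^2/2}+(1-p)\,\mathbb EW^s.$$

This gives $\alpha\le2\Delta^{-2}\log(1/p)$, so traps created by a very accurate sensor cost only a small power of $\varepsilon$. As $\Delta\to0$,

$$\mathbb E\Lambda^s=1+\frac{ps\Delta^2}2\Big[1+s-\frac\lambda M(1-s)\Big]+O(\Delta^3).$$

For $\lambda>M$, the error exponent $1-\alpha$ therefore tends to $2M/(M+\lambda)$. This is also the exponent of the squared error in Theorem 2(c).

## VI. Conclusion

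The imputation step of the MIPF is unbiased, but repeating it with a fixed $M$ changes the long-run behavior of the filter. For a constant state in a smooth model without false traps, and with $I-J/M$ positive definite, it adds $J/M$ per step to the reported precision and subtracts the same amount from the actual precision. On a finite state space it can create false limits, and these polynomially increase the error in tracking a slowly switching chain. Omitting the imputation step removes both effects whenever the likelihood of the available readings can be evaluated.

We have not treated finite particle numbers or continuously moving states. The exact exponent in Theorem 3 also remains open when exits do not go downhill.
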